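# The Complexity of Approximating Zeros of Pseudo-Monotone Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an $L$-Lipschitz pseudo-monotone operator from a Banach space into its dual, with a zero within distance $D$ of the starting point, and put $K=LD/\varepsilon$. We study the number of evaluations needed to reach $\|F(x)\|\le\varepsilon$. If $F$ is a gradient and the values of its potential are available, we show that $O(K^{3/2}\log^4K)$ deterministic evaluations suffice in every Banach space. We then determine the optimal exponent of $K$ for randomized methods in every infinite-dimensional space that is a Banach lattice, is UMD, or contains the spaces $\ell_1^n$ uniformly. It equals $q$ for general operators and $\min\{2q/(q+3),\,3q/(2q+3)\}$ for gradients, where $q\in[2,\infty]$ is the infimum of the power types of uniform convexity of the equivalent norms. In particular, in $L^1[0,1]$ and $C[0,1]$ the exponent $3/2$ is optimal for gradients, while general operators admit no polynomial bound.

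**Keywords.** Banach space; Oracle complexity; Pseudo-convex function; Pseudo-monotone operator; Uniform convexity.

**2020 Mathematics Subject Classification.** 47J25, 46B20, 90C26, 90C60.

## 1. Introduction

Pseudo-monotone equations include the optimality conditions of smooth pseudo-convex minimization [11]. In [7], Djafari Rouhani and Mohebbi combined a reflected gradient step with Halpern's regularization to approximate zeros of coercive, Lipschitz, pseudo-monotone operators in Hilbert spaces. They proved strong convergence under one of four additional conditions, applied it to pseudo-convex gradients, and proposed Banach spaces as the next setting to study. We take up the quantitative form of their question. How many evaluations does an approximate zero cost in a Banach space, and how does the cost depend on the space?

Write $K=LD/\varepsilon$ as above. For general pseudo-monotone operators, extragradient methods give the bound $O(K^2)$ when a strongly convex distance-generating function is available (see Dang and Lan [5]). For gradients in Euclidean spaces, Nesterov [16] introduced normalized gradient descent, and Hazan, Levy and Shalev-Shwartz [9] analyzed it for smooth functions. Following it with ordinary gradient steps gives the bound $O(K)$. The convex case has order $K^{1/2}$ up to logarithms [4]. Acceleration was extended to quasar-convex functions in [10, 17], but that class does not contain the pseudo-convex functions. Guzmán and Nemirovski [8] obtained lower bounds for smooth convex minimization in $\ell_q$.

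The methods of [5, 9, 16] measure progress by a distance to the solution, and this requires uniform convexity. In an arbitrary Banach space, the best bound known to us for pseudo-convex gradients is the $O(K^2)$ of steepest descent, which makes no use of pseudo-convexity.

We show that the exponent $3/2$ is attainable in every Banach space, with no reflexivity, coercivity or weak continuity assumption. Uniform convexity of power type $q$, together with randomization, improves the exponent to

$$
\beta(q)=\begin{cases}\dfrac{2q}{q+3},&2\le q\le3,\\[2mm] \dfrac{3q}{2q+3},&3\le q<\infty,\end{cases}\qquad \beta(\infty)=\frac32 ,
$$

up to an arbitrarily small loss. These methods use both function values and gradients. We prove matching lower bounds for all randomized methods in the three classes of spaces named in the abstract, which include all infinite-dimensional $L^p$ spaces. For operators that need not be gradients, the optimal exponent in those spaces is $q$.

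The method keeps one affine function that is nonnegative on the current sublevel set, and a logarithmic term draws the iterates toward its zero set. A point near that hyperplane with a substantially lower function value must have a large gradient. So either the function drops quickly, or the hyperplane can be moved forward.

Section 2 collects the definitions and three known tools. Section 3 contains the algorithms and the upper bounds. Section 4 contains the lower bounds and the main theorem. Section 5 applies the results to classical spaces.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. We write $B(y,d)$ for a closed ball, $q'$ for the exponent conjugate to $q$, and $t_+=\max\{t,0\}$. For each $g\in X^*$ we fix a unit vector $u(g)$ with $\langle g,u(g)\rangle\ge\frac34\|g\|$.

An operator $F:X\to X^*$ is *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. A differentiable function $f:X\to\mathbb R$ is

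(i) *pseudo-convex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$;

(ii) *quasi-convex* if its sublevel sets are convex, or equivalently if

$$f(z)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x-z\rangle\ge0. \tag{2.1}$$

A function is pseudo-convex exactly when its gradient is pseudo-monotone [11]. This is also equivalent to its being quasi-convex with every critical point a minimizer. If $\nabla f$ is $L$-Lipschitz, then

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{2.2}$$

A *method* chooses query points in $X$ successively, using the earlier answers and possibly randomness. Only queries are counted. After translation and scaling, we may take the starting point to be $0$, with $L=\varepsilon=1$ and $D=K$.

Let $\mathcal N_X(K)$ be the least $N$ for which some method has the following property. For every 1-Lipschitz pseudo-monotone $F$ with a zero in $B(0,K)$, with probability at least $1/2$, one of the first $N$ queries satisfies $\|F(x)\|\le1$. Here a query returns $F(x)$. Define $\mathcal G_X(K)$ in the same way for the operators $F=\nabla f$, with a query returning $f(x)$ and $\nabla f(x)$.

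We call $q\in[2,\infty)$ *admissible* if there are an equivalent norm $|\cdot|$ and $c>0$ such that

$$\Big|\frac{x+y}2\Big|^q+c\|x-y\|^q\le\frac{|x|^q+|y|^q}2,\qquad x,y\in X. \tag{2.3}$$

This means that $|\cdot|$ has modulus of convexity of power type $q$ (see [2]). We declare $q=\infty$ admissible for every space, and let $q(X)$ be the infimum of the admissible exponents.

The first lemma is the usual mirror descent bound [15, 19].

**Lemma 2.1.** *Let $q$ be admissible. There is $C_X\ge1$ with the following property. For all $y\in X$ and $d,S>0$, some rule chooses $v_k\in B(y,d)$ as a function of $g_0,\dots,g_{k-1}\in X^*$ so that*

$$\Big(\sum_k\|g_k\|^{q'}\Big)^{1/q'}\le S\ \Longrightarrow\ \sum_k\langle g_k,v_k-z\rangle\le C_XdS\quad\text{for all }z\in B(y,d).$$

*For $q=\infty$ one may take $v_k=y$ and $C_X=1$.*

*Proof.* The last assertion is clear. Let $q<\infty$, and normalize to $y=0$, $d=1$. Since $X$ is reflexive, $\sum_{i<k}g_i+S|\cdot|^q$ has a minimizer $v_k$ on the ball. By (2.3),
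$$4cS\|v_k-v_{k+1}\|^q\le\langle g_k,v_k-v_{k+1}\rangle.$$
Hence $\sum\langle g_k,v_k-v_{k+1}\rangle\le CS^{1-q'}\sum\|g_k\|^{q'}\le CS$. Induction on the number of terms gives $\sum\langle g_k,v_{k+1}-z\rangle\le S|z|^q$. Add these two inequalities. □

We call this rule the *learner* on $B(y,d)$ with budget $S$, and we call the $g_k$ its *losses*. The next lemma is a form of the line search in [10].

**Lemma 2.2.** *Let $\nabla Q$ be 2-Lipschitz, let $y,v\in X$, and let $\delta>0$. With $O(\log(2+\|v-y\|^2/\delta))$ evaluations of $Q$, one can find $x\in[y,v]$ such that $Q(x)\le Q(y)$ and $\langle\nabla Q(x),x-v\rangle\le\delta$.*

*Proof.* If $Q(v)\le Q(y)$, take $x=v$. Otherwise put $\varphi(t)=Q(y+t(v-y))$ and bisect $[0,1]$, keeping $\varphi(t_1)\le\varphi(0)<\varphi(t_2)$. By (2.2), $\varphi'(t_1)\ge-\|v-y\|^2(t_2-t_1)$. Stop when the right side is at least $-\delta$, and take the point with parameter $t_1$. □

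**Lemma 2.3.** *Let $X$ be infinite-dimensional. Suppose that it is a Banach lattice, or is UMD, or contains the spaces $\ell_1^n$ uniformly. Then for every finite $q\in[2,q(X)]$ and every $n$ there is a bounded linear map $\Theta:X\to\ell_q^n$ such that*
$$\tfrac12\|\xi\|\le\|\Theta^*\xi\|\le\|\xi\|,\qquad \xi\in\ell_{q'}^n.$$
*Every $y\in\ell_q^n$ has a preimage of norm at most $3\|y\|$.*

*Proof.* Let $p_*$ be the supremum of the Rademacher types of $X^*$. By the Maurey–Pisier theorem [14], $\ell_r$ is finitely representable in $X^*$ for $p_*\le r\le2$. So it suffices to know that $q(X)\le p_*'$.

If $X$ contains the spaces $\ell_1^n$ uniformly, then so does $X^*$, and $p_*=1$. If $X^*$ has type $p>1$, then $X$ has cotype $p'$ and nontrivial type. For lattices [13, Section 1.f] and for UMD spaces [18, Chapter 10], this makes every exponent greater than $p'$ admissible. The statement about preimages follows by separation in $\ell_q^n$. □

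## 3. Upper Bounds

Fix an admissible $q\in[2,\infty]$. Until Theorem 3.3 is proved, $f$ is quasi-convex, $\nabla f$ is 1-Lipschitz, and $f$ has a minimizer $x^*\in B(0,K)$. By (2.2),

$$f(0)-f(x^*)\le K^2/2,\qquad \|\nabla f(x)\|\le K\ \text{ whenever } f(x)\le f(0). \tag{3.1}$$

A run first queries $0$. It *succeeds*, and stops, as soon as a query has $\|\nabla f\|\le1$. It is abandoned after $K^2$ queries. The *record* is the least value of $f$ queried so far, and the *record point* is a query attaining it.

If $\|\nabla f(x)\|>1$, the *descent step* $x\mapsto x-u(\nabla f(x))$ lowers $f$ by more than $1/4$. Descent steps alone therefore solve the problem with $2K^2+1$ queries, and we may assume that $K$ is large. Put
$$\ell=\lceil4\log K\rceil,\qquad \psi(t)=\tfrac12\log(1+t_+^2).$$
Then $0\le\psi'\le\frac12$, the derivative $\psi'$ is 1-Lipschitz, and $t\psi'(t)\ge\frac12$ for $t\ge1$.

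A *wall at level $s$* is a continuous affine function $\gamma$ that is nonnegative on $\{f\le s\}$. Algorithm 1 moves a wall. It couples gradient steps with a learner, as in [1, 10, 17]. Its logarithmic term is in the spirit of Karmarkar's potential [12].

**Algorithm 1.**

1. *Initialization.* The input is a wall $\gamma$ at level $s\le f(0)$, a point $y_0$ with $\Lambda:=s-f(y_0)\ge1$, an integer $n$, and a learner. Put
$$h=\frac{\sqrt\Lambda}{10},\qquad\lambda=\frac{h^2}\ell,\qquad c=\frac h{n\lambda},\qquad Q=f+\lambda\psi(\gamma/h).$$

2. *Iterative step.* For $k=0,\dots,n-1$, let $v_k$ be the learner's current point. By Lemma 2.2, find $x_k\in[y_k,v_k]$ such that $g_k:=\nabla Q(x_k)$ satisfies
$$Q(x_k)\le Q(y_k),\qquad\langle g_k,x_k-v_k\rangle\le\lambda/4. \tag{3.2}$$
Query $y_{k+1}=x_k-\frac12\|g_k\|u(g_k)$, and give the loss $cg_k$ to the learner.

3. *Output.* With $a_k=(\lambda/h)\psi'(\gamma(x_k)/h)$, return
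$$\gamma^+(z)=\Big(1-c\sum_ka_k\Big)\gamma(z)+c\sum_k\langle\nabla f(x_k),x_k-z\rangle.$$

Since $c\sum a_k\le\frac12$, (2.1) shows that $\gamma^+$ is a wall at level $\min\{s,f(x_0),\dots,f(x_{n-1})\}$.

**Lemma 3.1.** *Suppose that*
$$\tfrac12\le\|\nabla\gamma\|\le\tfrac32,\qquad\psi(\gamma(y_0)/h)\le\ell. \tag{3.3}$$
*Then $f(x_k)\le s-99h^2$ for all $k$. If moreover $f(y_n)>s-2\Lambda$, then*
$$\sum_k\|cg_k\|^2\le(30\ell/n)^2,\qquad\nabla\gamma^+=\nabla\gamma-\sum_kcg_k,$$
*and*
$$\gamma^+(z)\le\gamma(z)-\frac h4+\sum_k\langle cg_k,v_k-z\rangle,\qquad z\in X. \tag{3.4}$$

*Proof.* The gradient of $Q$ is Lipschitz with constant $1+9/(4\ell)\le2$. So (2.2) and (3.2) give
$$Q(y_{k+1})\le Q(x_k)-\tfrac18\|g_k\|^2\le Q(y_k)-\tfrac18\|g_k\|^2.$$
Also $f\le Q$ and $Q(y_0)\le s-99h^2$. This proves the first assertion.

Now let $f(y_n)>s-200h^2$. Summing gives $\sum\|g_k\|^2\le808h^2\le(30h)^2$, which is the bound on the losses. Since $g_k=\nabla f(x_k)+a_k\nabla\gamma$, we also have $\|\nabla f(x_k)\|\le31h$.

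If $\gamma(x_k)<h$, then some $z\in B(x_k,2h)$ has $\gamma(z)<0$. But
$$f(z)\le s-99h^2+62h^2+2h^2<s,$$
which is impossible for a wall at level $s$. Hence $\gamma(x_k)\ge h$, and so $a_k\gamma(x_k)\ge\lambda/2$. Substituting $\nabla f(x_k)=g_k-a_k\nabla\gamma$ in the output formula yields
$$\gamma^+(z)=\gamma(z)-c\sum_ka_k\gamma(x_k)+c\sum_k\langle g_k,x_k-z\rangle.$$
This gives the formula for $\nabla\gamma^+$. Together with (3.2) and $cn\lambda=h$, it gives (3.4). □

Define
$$b_0=1,\qquad b_{j+1}=\frac{b_j+1}3+\frac1q.$$
For $q\ge3$ we shall use only $j=0$, and $1/b_1=\beta(q)$. For $q<3$, the sequence increases to $1/\beta(q)$.

Algorithm 2 consists of two procedures that call each other. The procedure $\mathrm{Lower}_j(\Lambda)$ lowers the record by at least $\Lambda$. The procedure $\mathrm{Ball}_j(y,d)$ tries to bring the record below the values of $f$ on $B(y,d)$.

**Algorithm 2.**

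$\mathrm{Lower}_0(\Lambda)$: Take $\lceil4\Lambda\rceil$ descent steps from the record point.

$\mathrm{Lower}_{j+1}(\Lambda)$: Let $y$ be the record point. Run $\mathrm{Ball}_j(y,5\Lambda)$ a total of $\lceil3\log_2K\rceil$ times. If the record still exceeds $f(y)-\Lambda$, take $\lceil4\Lambda\rceil$ descent steps from $y$. We call these steps a *fallback*.

$\mathrm{Ball}_j(y,d)$:

1. *Initialization.* Put
$$m=\lceil d^{1/(3b_{j+1})}\rceil,\qquad n=(60\ell m)^2,\qquad\Lambda_0=(130\,C_Xm^{b_j})^2.$$
Run a learner on $B(y,d)$ with budget $m^{3/q'}$ for $m^3$ steps. Query its points $p_k$ and use the losses $e_k=\nabla f(p_k)/\|\nabla f(p_k)\|$. Choose $k$ uniformly at random and put $\gamma(z)=\langle e_k,p_k-z\rangle$. Start a second learner on $B(y,d)$ with budget $m^{-3/q}$.

2. *Iterative step.* Perform the following round $m$ times.

   (a) Let $s$ be the record, and call $\mathrm{Lower}_j(\Lambda_0)$.

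   (b) Run Algorithm 1 from the record point, with $\gamma$, $s$, $n$ and the second learner.

   (c) If $f(y_n)\le s-2\Lambda$, erase the losses just given to the learner and return to (b). Otherwise replace $\gamma$ by $\gamma^+$ and end the round.

Each return to (b) at least doubles $\Lambda$. By (3.1), a round therefore calls Algorithm 1 at most $2\log_2K$ times. At the end of every round, $\gamma$ is a wall at the level of the record.

The complete method runs $\mathrm{Ball}_j(0,K)$ twice, for a fixed $j$. Constants below may depend on $C_X$, $q$ and $j$. When $q<3$ we have $\Lambda_0\le Cd^{2/3}$. Thus all radii are $O(K)$, and every fallback has length $O(K^{2/3})$.

**Lemma 3.2.** *Condition (3.3) holds in every call of Algorithm 1, and every line search takes $O(\log K)$ queries. Moreover, fix $z\in B(y,d)$ at the start of a call of $\mathrm{Ball}_j(y,d)$. With conditional probability at least $1/2$, either the run ends during this call or the record falls below $f(z)$. For $q=\infty$ this happens with certainty.*

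*Proof.* We prove the first statement by induction along the run. In one call of $\mathrm{Ball}_j$, at most $mn$ losses are retained. By Lemma 3.1 and Hölder's inequality, they satisfy
$$\Big(\sum\|cg_k\|^r\Big)^{1/r}\le(mn)^{\frac1r-\frac12}\,\frac{30\ell\sqrt m}n=\frac12(mn)^{\frac1r-1},\qquad1\le r\le2.$$
The case $r=1$ keeps $\|\nabla\gamma\|$ in $[\frac12,\frac32]$. The case $r=q'$ shows that the second learner's budget is respected.

Put $\mu=C_Xdm^{-3/q}$. Since $d\le m^{b_j+1+3/q}$ and $\Lambda\ge\Lambda_0$, we always have $h\ge13\mu/m$. Let $\gamma_i$ be the wall after $i$ rounds. Summing (3.4) and applying Lemma 2.1 gives
$$\gamma_i(z)\le\gamma_0(z)+\mu-\frac{13\,i\mu}{4m},\qquad z\in B(y,d). \tag{3.5}$$

By (3.1) and Lemma 3.1, $\|g_k\|\le2K$. So every query lies within $O(K)$ of the convex hull of the earlier ones, and all queries have norm $O(K^3)$. By (3.5), $\gamma_i(y)\le CK$, and hence $\gamma_i(y_0)\le CK^3$. Since $h\ge1/10$, the second condition in (3.3) holds for large $K$. Lemma 2.2 gives the cost of the line searches.

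For the last statements, we may assume that $f(p_k)\ge f(z)$ for all $k$. The numbers $\langle e_k,p_k-z\rangle$ are then nonnegative, and their average is at most $\mu$ by Lemma 2.1. So $\gamma_0(z)\le2\mu$ with probability at least $1/2$. For $q=\infty$, we always have $\gamma_0(z)\le d=\mu$. In either case (3.5) gives $\gamma_m(z)<0$. Since $\gamma_m$ is a wall at the level of the record, $f(z)$ exceeds the record. □

**Theorem 3.3.** *Let $X$ be any real Banach space. Let $f:X\to\mathbb R$ be quasi-convex, with an $L$-Lipschitz gradient and a minimizer within distance $D$ of the starting point, and let $K=LD/\varepsilon\ge2$. A point with $\|\nabla f(x)\|\le\varepsilon$ can be found with the following numbers of evaluations of $(f,\nabla f)$:*

*(i) $CK^{3/2}\log^4K$, deterministically, where $C$ is an absolute constant;*

*(ii) $O(K^{\beta(q)}\log^4K)$, with probability at least $1/2$, if $q\in[3,\infty)$ is admissible;*

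*(iii) $O(K^{\beta(q)+\eta})$ for any fixed $\eta>0$, with probability at least $1/2$, if $q\in[2,3)$ is admissible.*

*Proof.* First ignore fallbacks. Apart from its calls of $\mathrm{Lower}_j$, the procedure $\mathrm{Ball}_j$ makes $O(m^3\log^4K)$ queries. Also $m\Lambda_0^{1/b_j}=O(m^3)$. By induction, $\mathrm{Lower}_j(\Lambda)$ costs $O(\Lambda^{1/b_j}\log^{4+j}K)$, and $\mathrm{Ball}_j(y,d)$ costs
$$O\big(d^{1/b_{j+1}}\log^{4+j}K\big). \tag{3.6}$$

For (i) and (ii), take $j=0$. There are no fallbacks, and by (3.6) the run is not abandoned. The record cannot fall below $f(x^*)$, so Lemma 3.2 with $z=x^*$ gives the result. When $q=\infty$, all the $p_k$ coincide and $C_X=1$. The method is then deterministic, and its constants are absolute.

For (iii), choose $j$ with $1/b_{j+1}<\beta(q)+\eta$. Consider a call of $\mathrm{Lower}_{i+1}(\Lambda)$ whose fallback, if performed, would not make the run succeed. The endpoint $z$ of that fallback lies in $B(y,5\Lambda)$ and satisfies $f(z)\le f(y)-\Lambda$. By Lemma 3.2, the fallback is performed with conditional probability at most $K^{-3}$.

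There are fewer than $K^2$ such calls. So, with probability at least $1-1/K$, the run contains at most one fallback. Its cost $O(K^{2/3})$ is absorbed in (3.6), and the run is not abandoned. Applying Lemma 3.2 to the two outer calls, we see that the method fails with probability at most $\frac14+\frac1K\le\frac12$. □

For general operators, the extragradient argument (compare [5]) gives the following bound.

**Proposition 3.4.** *If $q<\infty$ is admissible, then $\mathcal N_X(K)=O(K^q)$.*

*Proof.* Run a learner on $B(0,K)$ with budget $N^{1/q'}$. At each step query $v_k$ and $y_k=v_k-\frac14u(F(v_k))$, and use the loss $e_k=F(y_k)/\|F(y_k)\|$. As long as $\|F(v_k)\|>1$,
$$\langle F(y_k),u(F(v_k))\rangle\ge\tfrac12\|F(v_k)\|,\qquad\|F(y_k)\|\le\tfrac54\|F(v_k)\|.$$
If $x^*\in B(0,K)$ is a zero, pseudo-monotonicity gives $\langle e_k,y_k-x^*\rangle\ge0$. Hence $\langle e_k,v_k-x^*\rangle\ge1/10$. After $N$ unsuccessful steps, Lemma 2.1 gives $N\le(10C_XK)^q$. □

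**Remark 3.5.** As in [7], the Lipschitz constant need not be known, and neither need $D$. Fix any $L_0>0$. At stage $\nu=1,2,\dots$, try every guess $L=2^iL_0$, $K=2^k$, with $i\in\mathbb Z$ and $k\ge1$, whose query bound is at most $2^\nu/(1+|i|)^2$. Cut each attempt off at its bound. Stage $\nu$ costs $O(2^\nu)$, so the bounds above grow only by a factor $O((1+|\log(L/L_0)|)^2)$.

## 4. Lower Bounds

Fix $q\in[2,\infty)$ and a large integer $N$. We construct operators that reveal one of $N$ hidden coordinates per query. This scheme goes back to [15] (see also [3, 4]), and random sign vectors are used for the same purpose in [6].

Let $Y=\ell_q^{N\times m}$. For an array $\sigma\in\{\pm1\}^{N\times m}$, define $w=S_\sigma x\in\ell_q^N$ by
$$w_j=m^{-1/q'}\sum_{i=1}^m\sigma_{ji}x_{ji}.$$
Then $\|S_\sigma\|\le1$, the adjoint $S_\sigma^*$ is an isometry, and each $w$ has a preimage of the same norm. Given a radius $A$, call $x$ *$k$-blind* if either $\|x\|>A$, or $|w_j|<1$ for all $j\ge k$.

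**Lemma 4.1.** *Let $m\ge10N^2A^2$, and suppose that an oracle on $Y$ is given for each $\sigma$. Assume that, for $1\le k\le N$, its answer at a $k$-blind point $x$ depends only on $x$ and the first $k$ rows of $\sigma$. Then for every randomized method there is a $\sigma$ such that, with probability at least $9/10$, the $k$th query is $k$-blind for every $k\le N$.*

*Proof.* Fix the randomness of the method and choose $\sigma$ uniformly. Consider an auxiliary run. Its $k$th query receives the common answer of the arrays that share the first $k$ rows with $\sigma$ and make that query $k$-blind. If there is no such array, it receives a fixed answer.

The $k$th auxiliary query depends only on the first $k-1$ rows. If its norm is at most $A$, then conditionally $\mathbb E w_j^2\le A^2/m$ for $j\ge k$. By Chebyshev's inequality, all auxiliary queries are blind with probability at least $1-N^2A^2/m$. On that event, the auxiliary run is the true run. Averaging gives the required $\sigma$. □

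Both constructions use the following scheme. Put $p=\lceil10\log_2N\rceil$ and $\zeta(v)=(2v-1)_+^p$. For $v\le1$,
$$\zeta(v)\le\zeta'(v),\qquad\zeta''(v)\le4p\,\zeta'(v)+16p^2N^{-10}. \tag{4.1}$$
For $t$ up to a terminal time $t^*$, let
$$\Phi(x,t)=\sum_W\zeta(W(x,t)),\qquad C_t=\{x:\Phi(x,t)\le1\}.$$
Each of the finitely many *terms* $W$ is convex in $x$ and nondecreasing in $t$. One term, $W_0$, is an increasing function of $\|x\|$. The others depend on $x$ only through $w$, and are nonincreasing in each $w_j$. A term is *active* where $W\ge\frac12$. All terms are at most $1$ on $C_t$.

In both cases, $\Phi(x,t)=0$ for fixed $x$ and sufficiently negative $t$. We shall verify two further properties.

(P1) On the *surface* $\{\Phi=1,\ t\le t^*\}$, we have $\partial_t\Phi>0$.

(P2) Some $x^*$ satisfies $\Phi(x^*,t^*)=0$, and $\|x\|\ge2\|x^*\|$ wherever $W_0$ is active.

Given these, put $T(x)=\max\{t\le t^*:x\in C_t\}$. Outside $C_{t^*}$, the implicit function theorem gives
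$$\nabla T=-\nabla\Phi/\partial_t\Phi. \tag{4.2}$$
This is nonzero, by convexity and (P2). Let $\phi$ be a $C^1$ function with $\phi'<0$ below $t^*$ and $\phi'(t^*)=0$. Then $\phi(T)$ is pseudo-convex, and its set of minimizers is $C_{t^*}$.

Write $\nabla\Phi=\xi_0+\xi_1$, where $\xi_0$ comes from $W_0$. Convexity and (P2) give $\langle\xi_1,x-x^*\rangle\ge0$ and $\langle\xi_0,x-x^*\rangle\ge\frac13\|\xi_0\|\,\|x-x^*\|$. Hence $\|\xi_0\|\le3\|\nabla\Phi\|$, and
$$\|\xi_0\|+\|\xi_1\|\le7\|\nabla\Phi\|. \tag{4.3}$$

From now on, $\lesssim$ denotes an inequality up to a factor $C(\log N)^C$. The constant $C$ depends only on $q$ and on the parameter $b$ introduced below. In particular, it does not depend on $m$.

Near the surface, $\Phi$ and the active terms have locally Lipschitz derivatives. We write $\|\nabla^2W\|$ for the local Lipschitz constant of $\nabla W$ in $x$. We use the standard fact that the gradient of $\|\cdot\|_q$ at $v\neq0$ has norm $1$ and local Lipschitz constant at most $(q-1)/\|v\|_q$.

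**Proposition 4.2.** *There is a radius $A$, independent of $m$, and for each $\sigma$ a pseudo-monotone operator $F:Y\to Y^*$, with the following properties. Its Lipschitz constant is $\lesssim1$, and it has a zero of norm $5N^{1/q}$. At each $k$-blind point, $\|F\|=1$ and the hypothesis on the answers in Lemma 4.1 holds.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $t^*=N$, $A=20N^{1/q}+4$, and
$$W_0=\|x\|-\frac A2+\frac tN,\qquad W_j=\frac{2t}N-3+6\chi(t-j)-w_j\quad(1\le j\le N).$$
Every term has $1/N\le\partial_tW\le C$, so (P1) holds. Property (P2) holds for the point $x^*$ of norm $5N^{1/q}$ with $w=(5,\dots,5)$.

Put $F=0$ on $C_N$, and elsewhere put
$$F(x)=\min\{1,\operatorname{dist}(x,C_N)\}\,\frac{\nabla\Phi(x,T(x))}{\|\nabla\Phi(x,T(x))\|}.$$
This is a positive multiple of the gradient of $(N-T)^2$, so it is pseudo-monotone.

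On the surface, some $\zeta'(W)$ is at least $1/(N+1)$. Therefore (4.1) and (4.3) give
$$\|\nabla^2\Phi\|\lesssim\zeta'(W_0)+\zeta''(W_0)+\|(\zeta''(W_j))_{j\ge1}\|_{q'}\lesssim\|\nabla\Phi\|$$
and
$$\|\partial_t\nabla\Phi\|\le\sum_W\zeta''(W)\,\partial_tW\lesssim\partial_t\Phi.$$
By (4.2), the map $x\mapsto\nabla\Phi(x,T(x))$ has local Lipschitz constant $\lesssim\|\nabla\Phi\|$. So the Lipschitz constant of $F$ is $\lesssim1$.

If $\|x\|>A$, then $W_0\le1$ forces $W_j\le A-1-\|x\|<0$ for $j\ge1$. In this case $F(x)$ is the gradient of the norm.

Suppose instead that $|w_j|<1$ for $j\ge k$. Since $C_k\subset\{w_k\ge2\}$, we have $T(x)<k$ and $\operatorname{dist}(x,C_N)\ge1$. The terms with $j>k$ are inactive for all $t\le k$. Thus $\|F(x)\|=1$, and $F(x)$ depends only on $x$ and the first $k$ rows. □

For gradients we cannot normalize, so the speed of the surface must itself vary slowly. We arrange this on a tree of scales.

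**Parameters.** Fix $b\in(1,\frac54]$ with $b\ge(q+3)/(2q)$, and put $a=(b+1)/3$. Then
$$a+\frac1q\le b,\qquad b-\frac12\le a,\qquad\frac b2\le a. \tag{4.4}$$
Fix an integer $M$ with $M^{b-1}\ge4$, and let $N=M^J$. Take the complete $M$-ary tree with leaves $1,\dots,N$ in their natural order. A node $\alpha$ of height $i$ has a set $I_\alpha$ of $n_\alpha=M^i$ leaves. Put
$$\tau_\alpha=n_\alpha^b,\qquad R_\alpha=n_\alpha^{b/2},\qquad Z_\alpha=n_\alpha^{3a/2},\qquad G_\alpha=Z_\alpha/n_\alpha,\qquad\rho_\alpha=\Gamma n_\alpha^a.$$
Here $\Gamma=C_0J>4$, and the constant $C_0$ is chosen in Lemma 4.3. Note that $G_\alpha\ge1$ and $Z_\alpha=R_\alpha\sqrt{n_\alpha}\le\tau_\alpha$.

**Schedule.** Node $\alpha$ occupies the time interval $(s_\alpha,s_\alpha+8\tau_\alpha]$ and has local time $t_\alpha=(t-s_\alpha)/\tau_\alpha$. The root starts at $0$. The children of $\alpha$ occupy consecutive intervals starting at $t_\alpha=1$. By the choice of $M$, they end by $t_\alpha=3$.

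A node is *waiting*, *running* or *finished* according as $t_\alpha\le0$, $0<t_\alpha\le8$ or $t_\alpha>8$. At most one node of each height is running. The proper ancestors of a running node have local times in $[1,3]$.

**Smoothed maxima.** We use a local smoothing of the maximum, as in [8]. Let $\omega=1+1/\log N$. For $v\in\mathbb R^n$, $n\le N$, and $G>0$, put
$$\operatorname{sm}_G(v)=\max\Big\{\langle\lambda,v\rangle-\frac G2\|\lambda\|_\omega^2:\ \lambda\ge0,\ \|\lambda\|_1\le1\Big\}.$$
This function is convex and nonnegative, and lies between $(\max v)_+-G/2$ and $(\max v)_+$. Its gradient is the maximizer $\lambda$.

The function $\frac12\|\cdot\|_\omega^2$ is $(\omega-1)$-strongly convex for $\|\cdot\|_\omega$ (see [2]). Hence $\nabla\operatorname{sm}_G$ is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant $\lesssim1/G$. The partial derivatives of $\frac12\|\lambda\|_\omega^2$ lie in $[0,1]$. So $\lambda_j=0$ whenever $v_j<v_k-G$ for some $k$.

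Let $\iota(j)\in\{1,\dots,n_\alpha\}$ be the position of $j$ in $I_\alpha$, and let $\underline w_\alpha=\min_{j\in I_\alpha}w_j$. Define
$$P_\alpha=n_\alpha^{-1/2}\operatorname{sm}_{G_\alpha}\big((7Z_\alpha-4G_\alpha\iota(j)-w_j)_{j\in I_\alpha}\big),$$
$$\widetilde P_\alpha=n_\alpha^{-1/2}\operatorname{sm}_{Z_\alpha}\big((8Z_\alpha-w_j)_{j\in I_\alpha}\big).$$
These functions satisfy
$$n_\alpha^{-1/2}(2Z_\alpha-\underline w_\alpha)_+\le P_\alpha\le\widetilde P_\alpha\le n_\alpha^{-1/2}(8Z_\alpha-\underline w_\alpha)_+, \tag{4.5}$$
$$\|\nabla P_\alpha\|,\ \|\nabla\widetilde P_\alpha\|\le n_\alpha^{-1/2},\qquad\|\nabla^2P_\alpha\|\lesssim\frac1{R_\alpha},\qquad\|\nabla^2\widetilde P_\alpha\|\lesssim\frac1{n_\alpha R_\alpha}, \tag{4.6}$$
$$\partial P_\alpha/\partial w_j=0\quad\text{if }k,j\in I_\alpha,\ k<j,\ |w_k|<1,\ |w_j|<1. \tag{4.7}$$
Call $\alpha$ *live* if $\underline w_\alpha\le8Z_\alpha$. Otherwise both functions vanish near $w$.

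**The terms.** Fix smooth nondecreasing functions $\chi_1,\chi_2:\mathbb R\to[0,1]$. The first rises from $0$ to $1$ on $[0,7]$ and is affine with positive slope on $[1,6]$. The second rises from $0$ to $1$ on $[7,8]$. Put
$$E_\alpha=\chi_1(t_\alpha)P_\alpha+\chi_2(t_\alpha)(\widetilde P_\alpha-P_\alpha),\qquad\Sigma_\pi=R_\pi\chi_1(t_\pi)+\sum_{\alpha\preceq\pi}E_\alpha.$$
The sum runs over $\pi$ and its descendants. Since $\chi_2\le\chi_1$, each $E_\alpha$ is convex in $w$. It is nondecreasing in $t$ by (4.5). Let
$$d_\alpha=\big\|((4\rho_\alpha-w_j)_+)_{j\in I_\alpha}\big\|_q,\qquad\delta_\alpha=\big\|((-1-w_j)_+)_{j\in I_\alpha}\big\|_q,\qquad\theta_\alpha=\frac1{1+e^{-p(t_\alpha-4)}}.$$

Write $\pi(\alpha)$ for the parent of $\alpha$, with the root as its own parent. Put $t^*=5N^b$ and $A=20\Gamma N^b$. The terms of $\Phi$ are
$$W_0=\frac{\|x\|}{A-t},\qquad V_\alpha=\frac{(t_\alpha)_+\,\delta_\alpha}{\tau_\alpha},\qquad U_\alpha=\frac{\theta_\alpha d_\alpha+\Sigma_{\pi(\alpha)}}{\rho_\alpha}.$$

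The term $V_\alpha$ limits the negative coordinates of a block, and $U_\alpha$ later forces all its coordinates to be large. The sums $\Sigma_\pi$ speed up a coarse constraint wherever it meets a finer one.

**Lemma 4.3.** *If $C_0$ is large enough, the following statements hold for $t\le t^*$ and $x\in C_t$.*

*(i) If $\alpha$ is not waiting, then $\delta_\alpha\lesssim\tau_\alpha$ and $d_\alpha\lesssim\tau_\alpha$.*

*(ii) If $t_\alpha\ge4$, then $\underline w_\alpha\ge2\rho_\alpha$.*

*(iii) All finished live nodes of height $l$ descend from one running node of height $\min\{J,\lceil3l/2\rceil\}$.*

*(iv) If $U_\alpha$ is active, then $\rho_\alpha/4\le\theta_\alpha d_\alpha\le\rho_\alpha$, $t_\alpha>3$, and $1<t_{\pi(\alpha)}\le5$.*

*Proof.* (i) For a node other than the root, $V_{\pi(\alpha)}\le1$ gives $\delta_\alpha\le M^b\tau_\alpha$. For the root, $W_0\le1$ gives $\delta_\alpha\le A$. Now use $d_\alpha\le(4\rho_\alpha+1)n_\alpha^{1/q}+\delta_\alpha$ and (4.4).

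(ii) Here $\theta_\alpha\ge\frac12$. So $U_\alpha\le1$ gives $d_\alpha\le2\rho_\alpha$.

(iii) Let $\alpha$ be finished and live, of height $l$. Its ancestor of height $\lceil3l/2\rceil$, if there is one, has $2\rho>8Z_\alpha$. By (ii), that ancestor has local time less than $4$, so it is running. The root is also running. When $l=0$, the same argument shows that no such $\alpha$ exists.

(iv) We first bound $\Sigma_\pi$ for a node $\pi$ of height $i$. For a running node $\nu$, we have $\delta_\nu\le\tau_\nu/t_\nu$ and $\chi_1(t_\nu)\le Ct_\nu$. By (4.4) and (4.5),
$$E_\nu\le Cn_\nu^{b-1/2}\le Cn_\nu^a.$$
A finished node has $E_\nu\le8R_\nu$. By (iii), at most $M^{h-l}$ finished live nodes of height $l$ lie below $\pi$, where $h=\min\{i,\lceil3l/2\rceil\}$. Since $l\ge(2h-1)/3$, they contribute at most
$$8M^{h-l+bl/2}\le8M^{ah+1}\le8Mn_\pi^a.$$
Thus $\Sigma_\pi\le C_1Jn_\pi^a$, with $C_1$ independent of $C_0$. Take $C_0\ge4MC_1$. Then $\Sigma_{\pi(\alpha)}\le\rho_\alpha/4$, which gives the bounds on $\theta_\alpha d_\alpha$.

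Suppose that $t_\alpha\le3$, and put $v=(-t)_+$. Then $\theta_\alpha\le e^{-p}e^{-v/N^b}$ and $d_\alpha\le2A+v$. Hence $\theta_\alpha d_\alpha\le3Ae^{-p}<\Gamma/4$, and $U_\alpha$ is inactive.

Finally, if $\alpha$ is not the root and $t_{\pi(\alpha)}\ge4$, then (ii) gives $d_\alpha=0$. The local time of the root never exceeds $5$. □

We can now check (P2). Let $x^*$ have $w_j=4\Gamma N^a$ for all $j$, with
$$\|x^*\|=4\Gamma N^{a+1/q}\le(A-t^*)/4. \tag{4.8}$$
All $d_\alpha$ and $\delta_\alpha$ vanish at $x^*$. By Lemma 4.3(iv), $\Phi(x^*,t)\le1$ implies $\Phi(x^*,t)=0$. By continuity in $t$, $\Phi(x^*,t^*)=0$. The second part of (P2) follows from (4.8).

At a point of the surface, define the *local scale* $r$ as the least $R_\alpha$ among the nodes with $1\le t_\alpha\le3$ and $\underline w_\alpha\le Z_\alpha$. If there is no such node, put $r=N^{b/2}$. Then
$$\alpha\text{ is running and }\underline w_\alpha\le4\Gamma Z_\alpha\quad\Longrightarrow\quad r\lesssim R_\alpha. \tag{4.9}$$
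Indeed, the lowest ancestor with $Z\ge4\Gamma Z_\alpha$ qualifies in the definition of $r$, and has $R\lesssim R_\alpha$. If there is no such ancestor, then $N^{b/2}\lesssim R_\alpha$.

**Lemma 4.4.** *At every point of the surface with $t\ge0$, there are $O(J)$ active terms. Each of them satisfies*
$$\partial_tW\lesssim\|\nabla W\|\lesssim r\,\partial_tW,\qquad N^{-2}\lesssim\partial_tW\lesssim r^{-2}, \tag{4.10}$$
$$\|\nabla^2W\|+r\|\partial_t\nabla W\|+r^2|\partial_t^2W|\lesssim\partial_tW. \tag{4.11}$$

*Proof.* If $W_0$ is active, its first derivatives have order $1/A$ and its second derivatives are $O(A^{-2})$. Since $r^2\le A$, the estimates follow.

If $V_\alpha$ is active, then $\underline w_\alpha<0$, so $0<t_\alpha<4$ by Lemma 4.3(ii). Hence $r^2\lesssim\tau_\alpha$ by (4.9). Lemma 4.3(i) gives $\tau_\alpha/8\le\delta_\alpha\lesssim\tau_\alpha$ and $t_\alpha\gtrsim1$. Up to logarithms, the first derivatives therefore have order $1/\tau_\alpha$. The second derivatives are $\lesssim\tau_\alpha^{-2}$, and the estimates follow again.

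Now let $U_\alpha$ be active. Put $\pi=\pi(\alpha)$ and $\kappa=\partial_t\Sigma_\pi$. By Lemma 4.3(iv), $\pi$ is running. As there are at most $J+1$ running nodes, this also proves the count of active terms. Since $d_\alpha>0$, (4.9) gives $r\lesssim R_\pi\lesssim R_\alpha$.

*Step 1: the size of $\kappa$.* We claim that
$$r^{-1}\lesssim\kappa\lesssim r^{-1/b}. \tag{4.12}$$
If $r\ge R_\pi$, the summand $R_\pi\chi_1(t_\pi)$ gives the lower bound. Otherwise, the node $\nu$ that defines $r$ is a running descendant of $\pi$. By (4.5), $P_\nu\ge R_\nu$, so $\partial_tE_\nu\gtrsim1/r$.

Only running live nodes $\nu$ have $\partial_tE_\nu\ne0$. For these, (4.5), Lemma 4.3(i) and (4.9) give
$$\partial_tE_\nu\lesssim\widetilde P_\nu/\tau_\nu\lesssim n_\nu^{-1/2}\lesssim r^{-1/b}. \tag{4.13}$$
The remaining summand contributes $O(1/R_\pi)=O(n_\pi^{-1/2})$. This proves (4.12).

*Step 2: the other derivatives of $\Sigma_\pi$.* We claim that
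$$\|\nabla\Sigma_\pi\|\lesssim1,\quad\|\nabla^2\Sigma_\pi\|\lesssim r^{-1},\quad\|\partial_t\nabla\Sigma_\pi\|\lesssim r^{-2},\quad|\partial_t^2\Sigma_\pi|\lesssim\kappa r^{-2}. \tag{4.14}$$
For the running live nodes, the first three bounds follow from (4.6) and (4.9).

Consider the finished live nodes with a given number $n$ of leaves, if there are any. By Lemma 4.3(iii) and (4.9), there are $O(\sqrt n)$ of them, and $r\lesssim n^{3b/4}$. By (4.6), they contribute $O(1)$ to the gradient. Their contribution to $\|\nabla^2\Sigma_\pi\|$ is
$$\lesssim n^{-(b+1)/2}\le n^{-3b/4}\lesssim r^{-1}.$$
They do not depend on $t$. Summing over the heights proves the first three bounds.

For the last bound, the summands belonging to $\pi$ itself are locally affine in $t$. Let $\nu$ be a running live proper descendant of $\pi$, with parent $\nu'$. Since $Z_{\nu'}\ge4Z_\nu$, (4.5) gives $\widetilde P_\nu\lesssim P_{\nu'}$. Hence
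$$|\partial_t^2E_\nu|\lesssim\widetilde P_\nu/\tau_\nu^2\lesssim\partial_tE_{\nu'}/\tau_\nu\lesssim\kappa r^{-2}.$$

*Step 3: the term $U_\alpha$.* We omit the index $\alpha$. We have
$$\rho\,\partial_tU=\theta'd+\kappa,\qquad0\le\theta'\le p\theta/\tau,\qquad|\theta''|\le p\theta'/\tau.$$
All partial derivatives in $w$ are nonpositive, so $\theta\le\rho\|\nabla U\|\lesssim1$. Together with (4.12), this gives $\|\nabla U\|\lesssim r\,\partial_tU$ and $\partial_tU\gtrsim N^{-2}$.

Next, $\theta'd\lesssim\theta$ by Lemma 4.3(i). If $t_\alpha\ge4$, then $\kappa\lesssim1\le2\theta$. If $3<t_\alpha<4$, then $\pi$ and $\alpha$ are the only running nodes in the subtree of $\pi$. In that case (4.13), (4.4) and Lemma 4.3 give
$$\kappa\lesssim n^{-1/2}\le n^{a-b}\lesssim\rho/d\le4\theta.$$
In both cases $\partial_tU\lesssim\|\nabla U\|$. Also $\theta d\le\rho$ and $\rho\gtrsim r^{2a/b}$, so (4.4) and (4.12) give
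$$\partial_tU\lesssim\tau^{-1}+r^{-(1+2a)/b}\lesssim r^{-2}.$$
This proves (4.10). Finally,
$$\|\nabla^2(\theta d)\|\lesssim\frac{\theta^2}{\theta d}\le\frac4\rho\lesssim\frac1r,\qquad r\theta'\lesssim\frac1r,\qquad r^2|\theta''|d\lesssim\theta'd.$$
Together with (4.12) and (4.14), these inequalities prove (4.11). □

For $t<0$, only $W_0$ is active on the surface, and $T(x)=A-\|x\|$. Together with Lemma 4.4, this proves (P1).

**Proposition 4.5.** *The function*
$$f(x)=\int_{T(x)}^{t^*}\min\{1,\,(t^*-t)N^{-b}\}\,dt$$
*is pseudo-convex, and its gradient has Lipschitz constant $\lesssim1$. It has a minimizer of norm $\lesssim N^{a+1/q}$, and $f(0)-\min f\le5N^b$. At each $k$-blind point, $\|\nabla f\|\gtrsim1$ and the pair $(f,\nabla f)$ satisfies the hypothesis on the answers in Lemma 4.1.*

*Proof.* Pseudo-convexity follows from (P1) and (P2). The point in (4.8) is a minimizer. The bound on $f(0)$ holds because $T(0)\ge0$. Where $\|x\|>A$, we have $T=A-\|x\|$, and the remaining claims are immediate. We therefore consider surface points with $t\ge0$.

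The gradients that form $\xi_1$ have nonpositive entries in the coordinates $w$, and there are $O(J)$ of them. So (4.2), (4.3) and (4.10) give
$$1\lesssim\|\nabla T\|\lesssim r. \tag{4.15}$$
By (4.2), (4.10) and (4.11),
$$\|\nabla^2T\|\lesssim\frac{\|\nabla^2\Phi\|+r\|\partial_t\nabla\Phi\|+r^2|\partial_t^2\Phi|}{\partial_t\Phi}\lesssim\frac{\sum_W(\zeta'(W)+\zeta''(W))\,\partial_tW}{\partial_t\Phi}.$$
Here we used $(\|\nabla W\|+r\,\partial_tW)^2\lesssim\partial_tW$. Some term has $\zeta'(W)\gtrsim1$, so $\partial_t\Phi\gtrsim N^{-2}$. Now (4.1) gives $\|\nabla^2T\|\lesssim1$. Hence
$$\|\nabla^2f\|\lesssim1+r^2N^{-b}\lesssim1.$$
This also covers the boundary of $C_{t^*}$, and $f$ vanishes on $C_{t^*}$. The Lipschitz bound is therefore global.

Suppose that $|w_j|<1$ for $j\ge k$, and let $t=T(x)$. By Lemma 4.3(ii), the leaf $k$ has local time less than $4$. Thus $t\le3N^b$, and $\|\nabla f(x)\|\gtrsim1$ by (4.15).

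A node $\alpha$ with $I_\alpha\not\subset\{1,\dots,k\}$ is either waiting, or contains $k$ and has $t_\alpha\le3$. So its term $U_\alpha$ is inactive. Moreover, by (4.7), no $E_\alpha$ changes when the coordinates $w_j$ with $j>k$ vary in $(-1,1)$. The same is true of every $V_\alpha$.

Take two arrays that share their first $k$ rows and make $x$ a $k$-blind point. At the smaller of their two times $T(x)$, the point $x$ belongs to both sets $C_t$. By the preceding paragraph, the active terms and their first derivatives agree for the two arrays. By (P1) and (4.2), the two times agree, and so do the two gradients. □

We can now prove the main result.

**Theorem 4.6.** *Let $X$ be an infinite-dimensional real Banach space that satisfies one of the following conditions:*

*(i) $X$ is a Banach lattice;*

*(ii) $X$ is a UMD space;*

*(iii) $X$ contains the spaces $\ell_1^n$ uniformly.*

*Then*
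$$\lim_{K\to\infty}\frac{\log\mathcal G_X(K)}{\log K}=\beta(q(X)),\qquad\lim_{K\to\infty}\frac{\log\mathcal N_X(K)}{\log K}=q(X).$$

*Proof.* The upper bounds follow from Theorem 3.3 and Proposition 3.4, since $\beta$ is continuous on $[2,\infty]$.

For the lower bounds, fix a finite $q\in[2,q(X)]$. Choose $m\ge10N^2A^2$, and take $\Theta:X\to Y$ from Lemma 2.3. Replace $F$ and $f$ in Propositions 4.2 and 4.5 by $\Theta^*\circ F\circ\Theta$ and $f\circ\Theta$. This preserves pseudo-monotonicity and changes the stated bounds by factors of at most $3$.

A method on $X$ induces a method on $Y$. By Lemma 4.1, for some $\sigma$, with probability at least $9/10$, its first $N$ residuals are all $\gtrsim1$. Rescale so that the Lipschitz constant is $1$ and these residuals exceed $1$. The zero then lies at distance $\lesssim N^{1/q}$ for general operators, and at distance $\lesssim N^{a+1/q}$ for gradients.

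For each large $K$, take $N$ to be the largest power of $M$ for which this bound on the distance is at most $K$. The two lower limits are then at least $q$ and $(a+1/q)^{-1}$, respectively. If $q<3$, take $b=(q+3)/(2q)$, so that $a+1/q=1/\beta(q)$. If $q\ge3$, let $b\downarrow1$, so that
$$a+\frac1q\to\frac23+\frac1q=\frac1{\beta(q)}.$$
Finally, take $q=q(X)$ if this is finite, and let $q\to\infty$ otherwise. □

The threshold $q=3$ also appears when the initial gap is given in place of the initial distance.

**Corollary 4.7.** *Let $X$ be as in Theorem 4.6, with $q(X)\ge3$, and let $\eta>0$. Consider the pseudo-convex functions with an $L$-Lipschitz gradient and $f(0)-\min f\le\Delta$. If $L\Delta/\varepsilon^2$ is large, every randomized method needs, in the worst case, at least $(L\Delta/\varepsilon^2)^{1-\eta}$ queries to reach $\|\nabla f\|\le\varepsilon$ with probability $1/2$.*

*Proof.* Repeat the preceding proof with $q=3$ and $b$ close to $1$, using the bound $f(0)-\min f\le5N^b$. □

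Steepest descent needs $O(L\Delta/\varepsilon^2)$ queries for every smooth function. In these spaces, therefore, pseudo-convexity does not improve the exponent in terms of the gap, although it does improve the exponent in terms of the distance.

## 5. Examples

**Example 5.1.** The space $L^p[0,1]$ is a Banach lattice, with $q(X)=\max\{2,p\}$ for $1<p<\infty$. The lattices $L^1[0,1]$, $L^\infty[0,1]$, $C[0,1]$ and $c_0$ are not reflexive, so they have $q(X)=\infty$. Theorem 4.6 gives the following optimal exponents of $K$.

| Space | General operators | Gradients |
|---|---|---|
| $L^p$, $1<p\le2$ | $2$ | $4/5$ |
| $L^p$, $2\le p\le3$ | $p$ | $2p/(p+3)$ |
| $L^p$, $3\le p<\infty$ | $p$ | $3p/(2p+3)$ |
| $L^1$, $L^\infty$, $C[0,1]$, $c_0$ | no polynomial bound | $3/2$ |

**Example 5.2.** For $1<p<\infty$, the Sobolev spaces $W^{k,p}(\mathbb R^n)$ and the Schatten classes $S_p$ are UMD spaces with $q(X)=\max\{2,p\}$ (see [2, 18]). The first three rows of the table apply to them.

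**Example 5.3.** Give $\mathbb R^n$ an arbitrary norm. The constant in Theorem 3.3(i) depends neither on $n$ nor on the norm. That theorem needs only quasi-convexity, so it also covers functions with critical points that are not minimizers. One such function is the radial function in [7, Example 4.2], whose gradient vanishes on the circle of radius $\sqrt2$.

## 6. Conclusions

Approximate zeros of Lipschitz pseudo-monotone gradients can be found in every Banach space with $O(K^{3/2}\log^4K)$ deterministic evaluations of the function and its gradient. For the spaces of Theorem 4.6, we determined the optimal randomized exponents for gradients and for general operators. Both depend only on $q(X)$, and the exponent for gradients changes its form at $q(X)=3$.

Three questions are not settled here: the deterministic exponent for gradients when $q(X)<\infty$, the cost when function values are unavailable, and the exact exponents for spaces outside the three classes of Theorem 4.6.
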